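# A Midpoint Proof of Convergence for Sequential Weighted Least Squares in Source Localization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the sequential weighted least squares (SWLS) method of Beck, Teboulle and Chikishev for locating a source from noisy ranges. Their main theorem assumes that no hyperplane contains all the sensors, and that the initial objective value is less than a quarter of the smallest squared measurement. It states that the method is then well defined and monotone, and that its limit points are stationary. We give a short proof of the full theorem. In the logarithms of the ranges, each new iterate is the midpoint of two points of a level set on which the objective is strictly convex. This observation replaces the algebraic estimates of the original proof and identifies the threshold as the height of an inflection point. For completeness, we also prove their theorem on the simpler fixed point scheme, by a known argument.

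**Key words:** Source localization, sequential weighted least squares, Weiszfeld method, geometric mean, convexity in logarithmic coordinates.

## 1 Introduction

### 1.1 The Problem and the Two Schemes

Sensors at known positions $\mathbf a_1,\ldots,\mathbf a_m\in\mathbb R^n$ report noisy measurements $d_1,\ldots,d_m>0$ of their distances to a source. For independent, identically distributed, zero-mean Gaussian errors, a maximum likelihood estimate of the source is a solution of

$$\text{(ML):}\quad \min_{\mathbf x\in\mathbb R^n}\Big\{f(\mathbf x)\equiv\sum_{j=1}^m(\|\mathbf x-\mathbf a_j\|-d_j)^2\Big\}.$$

Beck, Teboulle and Chikishev [2] proposed two methods for this nonconvex and nonsmooth problem. The first is their standard fixed point (SFP) scheme.

**Algorithm SFP:**

$$\mathbf x^{k+1}=\frac1m\sum_{j=1}^m\Big(\mathbf a_j+d_j\frac{\mathbf x^k-\mathbf a_j}{\|\mathbf x^k-\mathbf a_j\|}\Big).\tag{1.1}$$

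The second, which performed better in their experiments, is the subject of this paper.

**Algorithm SWLS:**

$$\mathbf x^{k+1}\in\operatorname*{argmin}_{\mathbf x\in\mathbb R^n}g(\mathbf x,\mathbf x^k),\qquad g(\mathbf x,\mathbf y)\equiv\sum_{j=1}^m\Big(\frac{\|\mathbf x-\mathbf a_j\|^2}{\|\mathbf y-\mathbf a_j\|}-d_j\Big)^2.\tag{1.2}$$

Any global minimizer may be chosen in (1.2); see [1, 2] for its computation. Neither step is defined when $\mathbf x^k$ is a sensor.

### 1.2 Earlier Proofs and the Present Approach

Short arguments are already known for the SFP theorem [2, Theorem 2.1]. Jyothi and Babu [6] treat the scheme by majorization-minimization. It is also a method of averaged projections onto spheres [7], closely related to the majorization method of multidimensional scaling [4].

These arguments do not carry over to the main result of [2], its Theorem 3.1 on SWLS, because $g(\cdot,\mathbf y)$ does not majorize $f$ at any nonstationary $\mathbf y$. The only proof of that theorem known to us is the original one. It establishes descent through a chain of three lemmas [2, Lemmas 3.1–3.3], centered on a scalar inequality that is proved by factoring a quartic.

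We show that $f$ and $g$ are one function $\Phi$ evaluated at two different arguments, and that $\Phi$ is strictly convex where it is needed. Descent then follows from the definition of convexity, and stationarity from the chain rule. This representation is our contribution. Passing to logarithms is itself a standard device of geometric programming [5]. The compactness argument that follows descent is also classical [12, 8], and a version of it is used in [2]. No cited result is needed in our proofs.

### 1.3 Paper Layout

Section 2 contains the complete proof of the SWLS theorem. Section 3 treats the SFP scheme, so that all the convergence statements of [2] are covered. Section 4 gives two other objectives to which the midpoint proof applies.

### 1.4 Notation

We write $\mathcal A=\{\mathbf a_1,\ldots,\mathbf a_m\}$ and $\delta=\min_j d_j$. A stationary point is a point $\mathbf x\notin\mathcal A$ with $\nabla f(\mathbf x)=\mathbf 0$. A function is coercive if it tends to $+\infty$ with the norm of its argument. Both $f$ and, for $\mathbf y\notin\mathcal A$, $g(\cdot,\mathbf y)$ are continuous and coercive. In particular, the minimum in (1.2) is attained whenever $\mathbf x^k\notin\mathcal A$.

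## 2 The Sequential Weighted Least Squares Algorithm

### 2.1 From Weiszfeld's Quotients to Midpoints

The quotients $\|\mathbf x-\mathbf a_j\|^2/\|\mathbf y-\mathbf a_j\|$ in (1.2) come from Weiszfeld's method [11]. The new range $\|\mathbf x-\mathbf a_j\|$ is the geometric mean of such a quotient and the old range $\|\mathbf y-\mathbf a_j\|$. To turn geometric means into midpoints, set

$$\ell(\mathbf x)\equiv\big(\log\|\mathbf x-\mathbf a_j\|\big)_{j=1}^m,\qquad \Phi(\mathbf p)\equiv\sum_{j=1}^m(e^{p_j}-d_j)^2.$$

Then, for $\mathbf x,\mathbf y\notin\mathcal A$,

$$f(\mathbf x)=\Phi(\ell(\mathbf x)),\qquad g(\mathbf x,\mathbf y)=\Phi\big(2\ell(\mathbf x)-\ell(\mathbf y)\big).\tag{2.1}$$

The $j$th term of $\Phi$ has second derivative $2e^{p_j}(2e^{p_j}-d_j)$, which is positive when $e^{p_j}>d_j/2$. When $e^{p_j}\le d_j/2$, the term itself is at least $d_j^2/4$. Hence, for the convex set $\mathcal C=\{\mathbf p: p_j>\log(d_j/2)\text{ for all }j\}$,

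$$\Phi\text{ is strictly convex on }\mathcal C,\qquad \Phi\ge\delta^2/4\text{ outside }\mathcal C.\tag{2.2}$$

### 2.2 Underlying Assumptions

The hypotheses are those of [2], where the first is written as a rank condition.

**Assumption 1** *No hyperplane of $\mathbb R^n$ contains all the sensors.*

**Assumption 2** *The starting point $\mathbf x^0$ lies in $\mathcal R\equiv\{\mathbf x: f(\mathbf x)<\delta^2/4\}$.*

Since $f(\mathbf a_j)\ge d_j^2$, the set $\mathcal R$ contains no sensor.

### 2.3 Convergence Analysis

**Lemma 2.1** *Let Assumption 1 hold and let $\mathbf y\in\mathcal R$. If $\mathbf z\ne\mathbf y$ and $g(\mathbf z,\mathbf y)\le f(\mathbf y)$, then $f(\mathbf z)<f(\mathbf y)$.*

**Proof.** The point $\mathbf z$ is not a sensor, because $g(\mathbf a_j,\mathbf y)\ge d_j^2>f(\mathbf y)$. Put $\mathbf p=\ell(\mathbf y)$ and $\mathbf q=2\ell(\mathbf z)-\ell(\mathbf y)$. These points are distinct, since otherwise every sensor would lie on the hyperplane of points equidistant from $\mathbf y$ and $\mathbf z$. By (2.1), $\Phi(\mathbf q)\le\Phi(\mathbf p)<\delta^2/4$. Thus (2.2) gives $\mathbf p,\mathbf q\in\mathcal C$ and

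$$f(\mathbf z)=\Phi\Big(\frac{\mathbf p+\mathbf q}2\Big)<\frac{\Phi(\mathbf p)+\Phi(\mathbf q)}2\le f(\mathbf y).\qquad\square$$

The following is [2, Theorem 3.1], with part (e) stated for the whole sequence rather than along convergent subsequences.

**Theorem 2.1 (Convergence of SWLS)** *Under Assumptions 1 and 2, the iteration (1.2) is well defined, and for every choice of minimizers:*

*(a) All iterates lie in $\mathcal R$.*

*(b) $f(\mathbf x^{k+1})\le f(\mathbf x^k)$ for all $k$, with equality exactly when $\mathbf x^{k+1}=\mathbf x^k$.*

*(c) The values $f(\mathbf x^k)$ have a finite limit $f^*$.*

*(d) The iterates are bounded.*

*(e) $\mathbf x^{k+1}-\mathbf x^k\to\mathbf 0$.*

*(f) All limit points of $\{\mathbf x^k\}$ are stationary.*

**Proof.** (a)–(d) If $\mathbf x^k\in\mathcal R$, then $\mathbf x^{k+1}$ exists and

$$g(\mathbf x^{k+1},\mathbf x^k)\le g(\mathbf x^k,\mathbf x^k)=f(\mathbf x^k).$$

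Lemma 2.1 and induction give (a) and (b). Parts (c) and (d) follow because $f$ is nonnegative and coercive.

(e) Let $(\mathbf y,\mathbf z)$ be any limit point of the pairs $(\mathbf x^k,\mathbf x^{k+1})$. Then $f(\mathbf y)=f(\mathbf z)=f^*\le f(\mathbf x^0)$, so $\mathbf y\in\mathcal R$. As $\mathbf y$ is not a sensor, we may pass to the limit in $g(\mathbf x^{k+1},\mathbf x^k)\le g(\mathbf x,\mathbf x^k)$ to obtain

$$g(\mathbf z,\mathbf y)\le g(\mathbf x,\mathbf y)\quad\text{for all }\mathbf x\in\mathbb R^n.\tag{2.3}$$

Taking $\mathbf x=\mathbf y$ gives $g(\mathbf z,\mathbf y)\le f(\mathbf y)$, so Lemma 2.1 forces $\mathbf z=\mathbf y$. Since the pairs are bounded, this proves (e).

(f) If $\mathbf y$ is a limit point of $\{\mathbf x^k\}$, then by (e) the point $(\mathbf y,\mathbf y)$ is a limit point of the pairs. By (2.3), $\mathbf y$ minimizes $g(\cdot,\mathbf y)$. The chain rule applied to (2.1) now yields

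$$\mathbf 0=\nabla_{\mathbf x}g(\mathbf x,\mathbf y)\big|_{\mathbf x=\mathbf y}=2\nabla f(\mathbf y).\qquad\square$$

**Remark 2.1** The scalar inequality at the center of the original proof [2, Lemma 3.2] is

$$2(s-d)^2\le(t-d)^2+(s^2/t-d)^2,$$

for $s,d>0$ with $t>d/2$ and $s^2/t>d/2$. It can now be recognized as midpoint convexity of $p\mapsto(e^p-d)^2$ between $\log t$ and $\log(s^2/t)$. The side conditions place both points to the right of the inflection point, whose height $d^2/4$ accounts for the constant in Assumption 2.

The two consequences drawn in [2, Corollary 3.2 and Theorem 3.2] follow in the usual way, the second by an argument of Ostrowski [9]. For a condition ensuring that the stationary points are isolated, see Pun and So [10].

**Corollary 2.1** *Under Assumptions 1 and 2, $f^*$ is the value of $f$ at a stationary point. If, in addition, the stationary points of $f$ are isolated, then $\{\mathbf x^k\}$ converges to one of them.*

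**Proof.** By (c), (d) and (f), there is a stationary limit point $\mathbf x^*$, and $f(\mathbf x^*)=f^*$. Suppose that it is an isolated stationary point. For every small $\epsilon>0$, the compact shell $\epsilon\le\|\mathbf x-\mathbf x^*\|\le2\epsilon$ contains no stationary point, so by (f) the iterates eventually avoid it. By (e), the steps are eventually shorter than $\epsilon$, so they cannot jump across the shell. The sequence visits the ball $\|\mathbf x-\mathbf x^*\|<\epsilon$ infinitely often, and therefore eventually stays there. $\square$

## 3 The Fixed Point Algorithm

We now prove the results of [2] on the SFP scheme (Theorems 2.1 and 2.2 and Corollary 2.1 there). The proof is the standard centroid argument for averaged projections (cf. [4, 7]), and we claim no novelty for it. Assumptions 1 and 2 are not needed.

**Theorem 3.1 (Convergence of SFP)** *If $f(\mathbf x^0)<\min_j f(\mathbf a_j)$, then the iterates (1.1) avoid $\mathcal A$. They satisfy parts (b)–(f) of Theorem 2.1 and the conclusions of Corollary 2.1.*

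**Proof.** For $\mathbf y\notin\mathcal A$, put $\mathbf b_j=\mathbf a_j+d_j(\mathbf y-\mathbf a_j)/\|\mathbf y-\mathbf a_j\|$. The successor $\mathbf z$ of $\mathbf y$ is the centroid of the $\mathbf b_j$. Since $\|\mathbf b_j-\mathbf a_j\|=d_j$, we have $\|\mathbf z-\mathbf b_j\|\ge\big|\|\mathbf z-\mathbf a_j\|-d_j\big|$, and hence

$$f(\mathbf y)=\sum_j\|\mathbf y-\mathbf b_j\|^2=\sum_j\|\mathbf z-\mathbf b_j\|^2+m\|\mathbf y-\mathbf z\|^2\ge f(\mathbf z)+m\|\mathbf y-\mathbf z\|^2.$$

The iterates therefore stay in the compact set $\{f\le f(\mathbf x^0)\}$, which contains no sensor, and (b)–(e) follow from the same inequality. Also $\nabla f(\mathbf y)=2\sum_j(\mathbf y-\mathbf b_j)=2m(\mathbf y-\mathbf z)$, so $\nabla f(\mathbf x^k)\to\mathbf 0$. Continuity of $\nabla f$ outside $\mathcal A$ gives (f). Finally, the proof of Corollary 2.1 uses only (c)–(f). $\square$

**Remark 3.1** A suitable starting point can be found by comparing opposite directions, as in de Leeuw [3]. Choose $j$ minimizing $f(\mathbf a_j)$, and any $\mathbf v$ of length $d_j/m$. Expanding the squares and using the triangle inequality in the terms of index $i\ne j$, we get

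$$f(\mathbf a_j+\mathbf v)+f(\mathbf a_j-\mathbf v)-2f(\mathbf a_j)\le2m\|\mathbf v\|^2-4d_j\|\mathbf v\|=-2d_j^2/m<0.$$

So one of the points $\mathbf a_j\pm\mathbf v$ satisfies the hypothesis of Theorem 3.1.

## 4 Further Examples

The proof in Section 2 does not depend on the algebra of squares. Replace the sum of squared residuals in each of $f$, $g$ and $\Phi$ by a continuously differentiable coercive function $F:\mathbb R^m\to[0,\infty)$ of the residual vector. Then (2.1) still holds. Suppose that $c>0$ satisfies the following conditions:

(i) $F(\mathbf v)\ge c$ whenever $v_j=-d_j$ for some $j$.

(ii) $\Phi$ is strictly convex on a convex set $\mathcal C$, and $\Phi\ge c$ outside $\mathcal C$.

Condition (i) gives $f(\mathbf a_j)\ge c$ and $g(\mathbf a_j,\mathbf y)\ge c$, which excludes the sensors, and (ii) takes the place of (2.2). Under Assumption 1 and $f(\mathbf x^0)<c$, the proofs of Lemma 2.1 and Theorem 2.1 thus apply with $\mathcal R=\{f<c\}$. We make no claim here about the cost of solving the subproblems.

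**Example 4.1 (Other Powers)** Let $F(\mathbf v)=\sum_j|v_j|^\gamma$ with $\gamma>1$, and write $r=e^{p_j}$. The $j$th term of $\Phi$ is continuously differentiable, and for $r\ne d_j$ its second derivative in $p_j$ is $\gamma r|r-d_j|^{\gamma-2}(\gamma r-d_j)$. Hence (i) and (ii) hold with

$$\mathcal C=\{\mathbf p:e^{p_j}>d_j/\gamma\text{ for all }j\},\qquad c=(1-1/\gamma)^\gamma\delta^\gamma.$$

**Example 4.2 (Correlated Noise)** Let $F(\mathbf v)=\mathbf v^T\mathbf W\mathbf v$, with $\mathbf W$ symmetric positive definite. At $\bar{\mathbf p}=(\log d_j)_{j=1}^m$ the Hessian of $\Phi$ is $2\mathbf D\mathbf W\mathbf D$, where $\mathbf D=\operatorname{diag}(d_1,\ldots,d_m)$. This matrix is positive definite, so $\Phi$ is strictly convex on a ball $\mathcal C$ around $\bar{\mathbf p}$. Since $F(\mathbf v)\ge\lambda_{\min}(\mathbf W)\|\mathbf v\|^2$, conditions (i) and (ii) hold for some $c>0$ depending only on $\mathbf W$ and the $d_j$.
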